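# Time-Reversal Symmetry Constrains the Frequency Response of Reciprocal Ecological Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of periodically forced ecological networks suggest that faster environmental cycles are safer. We ask which dependences of the maximal Lyapunov exponent $\Lambda$ on the frequency $\omega$ are actually possible. We consider reciprocal communities, whose interaction and susceptibility matrices are symmetric, with any size and any signs. Let $D(\omega)\ge0$ be the amount by which $\Lambda$ falls below its adiabatic approximation. Under cosine forcing, $D$ can be non-monotone already for three species. However, for every time-reversible waveform, $\omega\tanh(\pi D/2\omega)$ is nondecreasing and $\omega^{-1}\tanh(\pi D/2\omega)$ is nonincreasing. This law is the two-frequency case of a Nevanlinna–Pick condition. For cosine forcing we prove that the condition is complete: on any compact set of positive frequencies, it describes exactly the closure of the possible responses. For every waveform that is not time-reversible, in contrast, arbitrary positive values of $D$ at finitely many frequencies occur in some reciprocal community.

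## I. Introduction

The classical theory of ecological stability studies one fixed community matrix [1,2]. Recent work lets that matrix vary in time [3,4]. Nag Chowdhury [4] introduced a minimal model in which a baseline matrix $B$ is modulated by a susceptibility matrix $H$ through a cosine. For slow forcing, the maximal Lyapunov exponent is approximated there by the time average of the rightmost eigenvalue. In simulations of three random architectures, the exponent falls from this value as the frequency increases.

This raises a question about individual communities: *given the adiabatic value, which curves $\omega\mapsto\Lambda(\omega)$ can a community display?* The answer determines how far a stability measurement at one frequency can be extrapolated to another.

The closest results assume that all couplings are nonnegative. With constant symmetric dispersal and periodic growth rates, $\Lambda$ decreases with frequency [5,6]. This extends to symmetric cooperative parabolic systems [7], and it can fail for asymmetric dispersal [8]. These arguments use positive eigenvectors, so they do not cover mixtures of competition and mutualism.

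For symmetric matrices with arbitrary signs, Araki's inequality [9] gives monotonicity when each period consists of just two constant seasons. Sutter, Berta and Tomamichel [10] extended that inequality to many factors by complex interpolation, and their method has been applied to Lyapunov exponents [11]. Their bounds involve products with complex exponents, so they do not compare two physical frequencies.

In this study we answer the question for symmetric $B$ and $H$. Like Ref. [10], we make the period complex. For every time-reversible waveform, this yields constraints that involve real frequencies only (Theorem 1). For the cosine, we prove by construction that there are no other constraints, up to closure (Theorem 2). For every irreversible waveform, we show that any values below the adiabatic one can be prescribed at finitely many frequencies (Theorem 3). No randomness or large-system limit is used.

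## II. Mathematical Model

### A. Theoretical Framework

Perturbations of a community of $S$ species obey

$$
\frac{dx}{dt}=A(\omega t)\,x,\qquad A(\theta)=-dI+B+\varepsilon f(\theta)H, \tag{1}
$$

with $\varepsilon,\omega>0$. Reference [4] takes $f=\cos$. We call the community *reciprocal* if $B$ and $H$ are real symmetric matrices. Diagonal entries are allowed.

This is the competition–mutualism architecture with equal strengths in both directions of each link. It is narrower than the ensemble of Ref. [4], in which only the signs agree.

Write $\langle\cdot\rangle$ for the average over $\theta\in[0,2\pi]$, $U$ for the one-period propagator, and $\rho$ for the spectral radius. The maximal Lyapunov exponent, its adiabatic approximation and the *deficit* are

$$
\Lambda(\omega)=\frac{\omega}{2\pi}\ln\rho(U),\qquad
\Lambda_{\rm ad}=\langle\lambda_{\max}(A)\rangle,\qquad
D(\omega)=\Lambda_{\rm ad}-\Lambda(\omega).
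$$

Symmetry gives $\frac{d}{dt}\ln|x|\le\lambda_{\max}(A)$, so $D\ge0$.

### B. Environmental Waveforms

A *waveform* is a measurable $2\pi$-periodic function $f$ with $|f|\le1$ and $\langle f\rangle=0$ that is not zero almost everywhere. It is *reversible* if, for some $\theta_0$,

$$
f(\theta_0+\theta)=f(\theta_0-\theta)\quad\text{for almost every }\theta.
$$

The cosine is reversible. A waveform proportional to $\cos\theta+b\sin2\theta$ is irreversible for every $b\ne0$.

### C. Admissible Responses

We describe a response by the half-period $z$ and the factor $r$:

$$
z=\frac{\pi}{\omega},\qquad r(z)=e^{-zD(\pi/z)}\in(0,1]. \tag{2}
$$

A *real Schur function* is a function $s$ that is holomorphic on $\operatorname{Re}z>0$, satisfies $|s|\le1$ there, and is real for $z>0$.

Let $\mathcal Z\subset(0,\infty)$. We call $r:\mathcal Z\to(0,1]$ *admissible* if for each $z_0\in\mathcal Z$ there is a real Schur function $s$ with

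$$
s(z_0)=r(z_0),\qquad |s(z)|\le r(z)\quad\text{for all }z\in\mathcal Z. \tag{3}
$$

For distinct points $z_1,\dots,z_n$, this is a finite test. Pick's theorem [12] states that a holomorphic function bounded by one on the half-plane can take the real values $w_j$ at the points $z_j$ if and only if

$$
\left[\frac{1-w_iw_j}{z_i+z_j}\right]_{i,j=1}^n\ \text{is positive semidefinite}. \tag{4}
$$

Averaging $s(z)$ with $\overline{s(\bar z)}$ makes the function real on the axis. Hence $(r_1,\dots,r_n)$ is admissible exactly when, for each $k$, condition (4) has a solution with $w_k=r_k$ and $|w_j|\le r_j$ for all $j$.

## III. Analytical Constraints on the Maximal Lyapunov Exponent

Throughout this section the community is reciprocal and $f$ is reversible. After a shift of phase, $f$ is even.

### A. Continuation to Complex Periods

Let $V(z)$ be the propagator of $dx/d\theta=(z/\pi)A(\theta)x$ from $0$ to $\pi$. The second half of the cycle applies the same symmetric matrices in reverse order, so its propagator is $V^{\mathsf T}$. Thus $U=V^{\mathsf T}V$ and

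$$
\Lambda(\pi/z)=\frac1z\ln\|V(z)\|\qquad(z>0). \tag{5}
$$

The matrix $V(z)$ is entire in $z$. For $\operatorname{Re}z>0$, complex solutions satisfy

$$
\frac{d}{d\theta}|x|^2=\frac{2\operatorname{Re}z}{\pi}\,x^*Ax\le\frac{2\operatorname{Re}z}{\pi}\,\lambda_{\max}(A)\,|x|^2 .
$$

Therefore $\|V(z)\|\le e^{\Lambda_{\rm ad}\operatorname{Re}z}$. Given $z_0>0$, choose real unit vectors $a,b$ with $a^{\mathsf T}V(z_0)b=\|V(z_0)\|$. Then

$$
s(z)=e^{-\Lambda_{\rm ad}z}\,a^{\mathsf T}V(z)\,b
$$

is a real Schur function. By Eq. (5), it satisfies (3) on $(0,\infty)$.

### B. A Monotonicity Law

Define

$$
\Theta(\omega)=\frac{1-r}{1+r}=\tanh\frac{\pi D(\omega)}{2\omega}.
$$

Let $r$ be admissible on $\{z_1,z_2\}$, and let $s$ satisfy (3) with $z_0=z_1$. The function $g=(1-s)/(1+s)$ is holomorphic with nonnegative real part. It satisfies $g(z_1)=\Theta(\omega_1)$ and $g(z_2)\ge\Theta(\omega_2)$. Harnack's inequality in the half-plane gives

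$$
g(z_2)\le g(z_1)\max(z_1/z_2,\;z_2/z_1).
$$

Applying this also with the two points exchanged, we obtain

$$
\frac{\omega_1}{\omega_2}\,\Theta(\omega_1)\le\Theta(\omega_2)\le\frac{\omega_2}{\omega_1}\,\Theta(\omega_1)\qquad(\omega_1<\omega_2). \tag{6}
$$

Conversely, two values obeying (6) are interpolated by $g(z)=\alpha z+\beta/z$ with $\alpha,\beta\ge0$. Then $s=(1-g)/(1+g)$ satisfies (3) at both points. So (6) is exactly the admissibility condition for two frequencies. We have proved the following.

**Theorem 1.** *For every reciprocal community and every reversible waveform, $r$ is admissible on $(0,\infty)$. In particular,*

$$
\omega\tanh\frac{\pi D(\omega)}{2\omega}\ \text{ is nondecreasing},\qquad
\frac1\omega\tanh\frac{\pi D(\omega)}{2\omega}\ \text{ is nonincreasing}. \tag{7}
$$

Since $\tanh y\le y$ for $y\ge0$, the first statement turns one measurement into a bound at all higher frequencies:

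$$
\sup_{\omega\ge\omega_1}\Lambda(\omega)\le\Lambda_{\rm ad}-\frac{2\omega_1}{\pi}\tanh\frac{\pi D(\omega_1)}{2\omega_1}. \tag{8}
$$

Using $\tanh y\ge y-y^3/3$, we see that faster forcing can raise $\Lambda$ above $\Lambda(\omega_1)$ by at most $\pi^2D(\omega_1)^3/(12\omega_1^2)$.

### C. Error of the Adiabatic Approximation

The second statement in (7) controls slow forcing. Let $f=\cos$, and assume that the top eigenvalue $\lambda_1(\theta)$ of $A(\theta)$ is simple for all $\theta$. Let $v(\theta)$ be a smooth unit eigenvector for it. Let $R$ equal $(\lambda_1-A)^{-1}$ on $v^\perp$ and zero on $v$. Primes denote derivatives in $\theta$.

Since $v'=-\varepsilon\sin\theta\,RHv$, we may define

$$
\gamma=v'^{\mathsf T}Rv'=\varepsilon^2\sin^2\theta\;v^{\mathsf T}HR^3Hv,\qquad \Gamma=\langle\gamma\rangle .
$$

Put $x_1=-Rv'$ and $x_2=-Rx_1'$. Then $(A-\lambda_1)x_1=v'$. Differentiating $v^{\mathsf T}x_1=0$ gives $v^{\mathsf T}x_1'=\gamma$, so $(A-\lambda_1)x_2=x_1'-\gamma v$. Consequently

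$$
x(\theta)=e^{-\omega\int_0^\theta\gamma}\,(v+\omega x_1+\omega^2x_2)
$$

solves $\omega x'=(A-\lambda_1)x$ up to a residual $O(\omega^3)$.

The propagators of this equation are contractions. Hence on $[0,\pi]$ the function $x$ stays within $O(\omega^2)$ of the exact solution with the same initial value. Because $x_1\perp v$, it follows that $r\ge e^{-\pi\Gamma\omega}-O(\omega^2)$.

Thus $\limsup_{\omega\to0}\Theta(\omega)/\omega\le\pi\Gamma/2$. By (7), the same bound holds at every frequency.

**Corollary.** *For a reciprocal community under cosine forcing whose top instantaneous eigenvalue is always simple,*

$$
0\le\Lambda_{\rm ad}-\Lambda(\omega)\le\frac{2\omega}{\pi}\operatorname{artanh}\frac{\pi\Gamma\omega}{2}\qquad\text{whenever }\pi\Gamma\omega<2. \tag{9}
$$

For reciprocal communities, this replaces the adiabaticity criterion of Ref. [4] by an error bound with no unspecified constants.

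## IV. Communities with a Prescribed Response

### A. Reduction to Nonlinear Environmental Dependence

In this subsection $f$ is any waveform. It is convenient first to let interactions depend nonlinearly on the environment.

A *family* is a continuous map $M$ from $[-1,1]$ to real symmetric matrices. Let $\Lambda_M(\omega)$ be the maximal exponent of $\dot x=M(f(\omega t))x$. Reciprocal communities are precisely the affine families. A family is *dissipative* if $M(u)\le0$ for all $u$, and its *decay rate* is then $\delta_M=-\Lambda_M\ge0$.

Fix a compact set $\Omega\subset(0,\infty)$ of frequencies. The first lemma shows that rapidly relaxing species can reproduce any family, up to a scalar.

**Lemma 1.** *Given families $M_0,\dots,M_n$ and $\eta>0$, there are affine families $A_0,\dots,A_n$ and one continuous scalar function $c$ such that, for all $k$, $u\in[-1,1]$ and $\omega\in\Omega$,*

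$$
|\lambda_{\max}(A_k(u))-c(u)-\lambda_{\max}(M_k(u))|<\eta,
$$
$$
|\Lambda_{A_k}(\omega)-\langle c(f)\rangle-\Lambda_{M_k}(\omega)|<\eta .
$$

*Proof.* The functions $1/(p-u)$ with $p>1$ span a dense subspace of $C[-1,1]$, because a measure annihilating them has all moments zero. The top eigenvalue and the exponent depend continuously on the family, uniformly in $u$ and in $\omega\in\Omega$. We may therefore assume

$$
M_k(u)=\sum_j\frac{C_{kj}}{p_j-u},
$$

with finitely many common poles and symmetric coefficients.

Take $c(u)=c_0\sum_j(p_j-u)^{-1}$, with $c_0$ so large that every $C_{kj}+c_0I$ is positive definite. Fix $k$, stack the square roots of these matrices into a matrix $G$, and put $E(u)=\bigoplus_j(p_j-u)I$. Then

$$
M:=M_k+cI=G^{\mathsf T}E^{-1}G .
$$

For large $\kappa$, consider the affine family

$$
A_k(u)=\begin{pmatrix}0&\kappa G^{\mathsf T}\\ \kappa G&-\kappa^2E(u)\end{pmatrix}.
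$$

Write $w=\kappa y$ and $q=Gx-Ew$. The quadratic form of $A_k$ at $(x,y)$ equals $x^{\mathsf T}Mx-q^{\mathsf T}E^{-1}q$. Since $M\ge0$, this gives $\lambda_{\max}(A_k)\le\lambda_{\max}(M)$. Taking $q=0$ gives the reverse inequality up to $O(\kappa^{-2})$. This proves the first estimate.

In the phase variable, the equations of motion are

$$
\omega x'=Mx-G^{\mathsf T}E^{-1}q,\qquad \omega w'=\kappa^2(Gx-Ew)=\kappa^2q .
$$

Take initial data $(x,y)$ of norm one. The eigenvalue bound keeps $x$ bounded on $[0,2\pi]$, uniformly in $\kappa$ and $\omega\in\Omega$. Since $E$ is uniformly positive, the second equation yields

$$
|w|+|q|\le C\,(1+\kappa e^{-\kappa^2\theta/C})
$$

for some constant $C$. Thus $y(2\pi)=O(1/\kappa)$. Also, the integral of $q=\omega w'/\kappa^2$ over any subinterval is $O(1/\kappa)$.

Let $\Phi=G^{\mathsf T}E(f)^{-1}$. For every fixed step function $\Phi_0$, these bounds give

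$$
\sup_{\theta\le2\pi}\Big|\int_0^\theta\Phi q\Big|\le C\|\Phi-\Phi_0\|_{L^1}+O(1/\kappa).
$$

Step functions are dense in $L^1$, so the left side tends to zero. By Gronwall's inequality, the one-period propagator tends to $U_M\oplus0$ uniformly on $\Omega$, where $U_M$ is the propagator of $M$. Continuity of the spectral radius gives the second estimate. ∎

The next lemma joins several families into one community while controlling its adiabatic value.

**Lemma 2.** *Let $M_1,\dots,M_n$ be dissipative families.*

*(a) The function $\min_k\delta_{M_k}$ is a uniform limit on $\Omega$ of deficits of reciprocal communities.*

*(b) Suppose that $\delta_{M_k}(\omega_k)<D_k$ for all $k$, and $\delta_{M_k}(\omega_j)>D_j$ for all $j\ne k$. Then some reciprocal community has $D(\omega_j)=D_j$ for all $j$.*

*In both cases we may prescribe $\Lambda_{\rm ad}$, take $d>0$, and take $B$ and $H$ with zero diagonals.*

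*Proof.* For (b), take $\Omega=\{\omega_1,\dots,\omega_n\}$. With $u_\pm=\max(\pm u,0)$, introduce

$$
M_0(u)=2\eta I-K\operatorname{diag}(u_+,u_-).
$$

Its top eigenvalue is always $2\eta$. Its exponent is $2\eta-K\langle f_+\rangle$, which is very negative for large $K$.

Apply Lemma 1 and form $A_0\oplus\bigoplus_{k\ge1}(A_k-t_kI)$ with $t_k\ge0$. The block $A_0$ has the largest eigenvalue for every $u$. Hence $\Lambda_{\rm ad}$ does not depend on the $t_k$, and $\Lambda_{\rm ad}-\Lambda_{A_k}$ lies within $4\eta$ of $-\Lambda_{M_k}$ on $\Omega$. For large $K$, the deficit on $\Omega$ is therefore

$$
D(\omega)=\min_{k\ge1}\,[\Lambda_{\rm ad}-\Lambda_{A_k}(\omega)+t_k].
$$

Taking $t_k=0$ proves (a). For (b), choose $\eta$ small enough to preserve the strict inequalities. Then choose $t_k>0$ so that the $k$th bracket equals $D_k$ at $\omega_k$. All other brackets are larger there.

It remains to normalize the community. A scalar shift sets $\Lambda_{\rm ad}$ without changing $D$. Appending an isolated, strongly damped species makes the trace of the constant term negative and changes neither exponent.

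Let $S$ be the resulting size, and let each matrix $X$ act as $X\otimes I$ on $\mathbb C^S\otimes\mathbb C^S$. Viewed over the reals, this is $2S$ copies of the community. The vectors $\xi_{ab}$ and $i\xi_{ab}$, where

$$
\xi_{ab}=S^{-1/2}\sum_{j}e^{2\pi iaj/S}\,e_j\otimes e_{j+b}\qquad(a,b,j\bmod S),
$$

form a real orthonormal basis. In it, every diagonal entry of $X\otimes I$ equals $\operatorname{tr}X/S$. The constant diagonal supplies $-d<0$. The forced diagonal is a scalar multiple of $f$, and can be dropped because $\langle f\rangle=0$. ∎

### B. Cosine Forcing

Let $f=\cos$ and let $s$ be a real Schur function. We first show that $|s(z)|$ is a locally uniform limit on $z>0$ of functions $e^{-z\delta_M(\pi/z)}$, with $M$ a dissipative $2\times2$ family.

The map $w\mapsto(1-w)/h$ sends the unit disk into the right half-plane, and $(1-e^{-hz})/h\to z$ as $h\downarrow0$. The Fejér means of the Taylor series of $s((1-w)/h)$ are real polynomials bounded by one on the disk, and they converge locally uniformly. So it suffices to treat $s(z)=p(e^{-hz})$ for such a polynomial $p$.

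We use the classical factorization of lossless filters [13,14]. By the Fejér–Riesz theorem, there is a real polynomial $\tilde p$ with $|p|^2+|\tilde p|^2=1$ on the unit circle. Write

$$
v(w)=(p,\tilde p)^{\mathsf T}=\sum_{j=0}^m v_jw^j,\qquad v_m\ne0 .
$$

If $m\ge1$, the coefficient of $w^m$ in $|v|^2=1$ gives $v_0\perp v_m$. Let $\Pi$ be the orthogonal projection onto $v_m$. Then $(I-\Pi+w^{-1}\Pi)v$ is a polynomial of lower degree, again of unit norm on the circle.

For $w=e^{-hz}$ we have $I-\Pi+w\Pi=e^{-hz\Pi}$. By induction, there are orthogonal projections $\Pi_j$ and a real unit vector $b$ with

$$
v(e^{-hz})=e^{-hz\Pi_m}\cdots e^{-hz\Pi_1}\,b .
$$

Consequently, locally uniformly for $z>0$,

$$
|p(e^{-hz})|=\lim_{K\to\infty}\left\|e^{-Kz(I-e_1e_1^{\mathsf T})}\,e^{-hz\Pi_m}\cdots e^{-hz\Pi_1}\,e^{-Kz(I-bb^{\mathsf T})}\right\|.
$$

Each product on the right is the propagator $V(z)$ of a negative semidefinite step function on $[0,\pi]$. Approximate that step function in $L^1$ by continuous negative semidefinite functions. The cosine is injective on $[0,\pi]$, so each approximant has the form $M(\cos\theta)$ with $M$ dissipative. Equation (5) holds for any family, with the same proof, and the claim follows.

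Now let $r$ be continuous and admissible on a compact set $\mathcal Z$. By compactness, finitely many of the functions in (3) satisfy $r-\eta\le\max_k|s_k|\le r$ on $\mathcal Z$. Approximate each $|s_k|$ as above and apply Lemma 2(a). Since $r$ is bounded away from zero, this approximates $r$ uniformly by responses of communities.

Conversely, suppose that responses of communities converge uniformly to a positive function $r$. Theorem 1 supplies functions satisfying (3) for each of them. Montel's theorem gives a convergent subsequence, whose limit satisfies (3) for $r$.

Finally, let $(r_1,\dots,r_n)$ be an interior point of the admissible set. For each $k$, raise $r_k$ slightly and lower the other coordinates slightly. This gives $s_k$ with $s_k(z_k)>r_k$ and $|s_k(z_j)|<r_j$ for $j\ne k$. Families approximating these functions satisfy the hypothesis of Lemma 2(b).

**Theorem 2.** *Let $f=\cos$, and prescribe any value of $\Lambda_{\rm ad}$.*

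*(a) A continuous function $r:\mathcal Z\to(0,1]$ on a compact set $\mathcal Z\subset(0,\infty)$ is a uniform limit of responses of reciprocal communities if and only if it is admissible.*

*(b) For finitely many frequencies, every interior point of the admissible set is attained exactly.*

Two consequences follow.

First, the bound (8) is optimal for given $\Lambda_{\rm ad}$ and $D(\omega_1)>0$. Choose $\omega_2$ large, with $\omega_2\Theta(\omega_2)$ slightly above $\omega_1\Theta(\omega_1)$. Then (6) is strict, so the data are attained, and $\Lambda(\omega_2)$ is arbitrarily close to the right side of (8).

Second, any real values $\Lambda(\omega_1),\dots,\Lambda(\omega_n)$ occur once $\Lambda_{\rm ad}$ is large enough. Indeed, the $r_j$ are then small. With $w=r$, the matrix in (4) is close to the positive definite matrix $[1/(z_i+z_j)]$. Stability can therefore be gained and lost any prescribed number of times as $\omega$ increases.

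### C. Irreversible Forcing

Let $f$ be irreversible, and fix two frequencies $\omega_1\ne\omega_2$, in either order. We construct dissipative families that decay arbitrarily slowly at $\omega_1$ and arbitrarily fast at $\omega_2$.

*a. Weak coupling.* Let $Q(u)$ be a positive definite family and $W(u)$ a continuous real rectangular matrix. Let $L$ be a constant symmetric matrix with $L\ge W^{\mathsf T}Q^{-1}W$ for all $u$. Then

$$
M_\eta=\begin{pmatrix}-\eta^2L&\eta W^{\mathsf T}\\ \eta W&-Q\end{pmatrix}
$$

is dissipative. The operator $\mathcal R_\omega=(\omega\partial_\theta+Q(f))^{-1}$ is bounded on periodic $L^2$ functions, uniformly in $\omega$. We call

$$
X(\omega)=L-\langle W(f)^{\mathsf T}\mathcal R_\omega W(f)\rangle
$$

an *effective matrix*. For each fixed $\omega$,

$$
\delta_{M_\eta}(\omega)=\eta^2\big[\min\operatorname{Re}\operatorname{spec}X(\omega)+o(1)\big]\qquad(\eta\to0). \tag{10}
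$$

To see this, recall that the Floquet exponents are the eigenvalues of $-\omega\partial_\theta+M_\eta(f)$ on periodic functions. Write this operator as $\mathcal L_0+\eta\mathcal L_1+\eta^2\mathcal L_2$. Zero is an isolated semisimple eigenvalue of $\mathcal L_0$. Its eigenprojection $\mathcal P$ averages the first block, and $\mathcal P\mathcal L_1\mathcal P=0$.

By the reduction theorem for a semisimple eigenvalue [15], the nearby eigenvalues are $\eta^2\mu+o(\eta^2)$, where $\mu$ runs over the spectrum of

$$
\mathcal P\mathcal L_2\mathcal P-\mathcal P\mathcal L_1\mathcal L_0^{-1}\mathcal L_1\mathcal P=-X(\omega).
$$

Here the inverse acts only on the second block, where it equals $-\mathcal R_\omega$. The remaining Floquet multipliers stay in a disk of radius less than one. This proves (10).

Effective matrices are closed under the following operations:

- direct sums;
- congruences $X\mapsto T^{\mathsf T}XT$ with $T$ real and rectangular, via $(W,L)\mapsto(WT,T^{\mathsf T}LT)$;
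- sums and positive multiples, by combining the first two;
- dilations $X(\omega)\mapsto X(\lambda\omega)$, via $(Q,W)\mapsto(Q/\lambda,W/\sqrt\lambda)$.

Taking $W=0$ shows that constant positive semidefinite matrices are effective.

*b. Irreversibility produces asymmetry.* For a $2\times2$ effective matrix, put $\psi=X_{12}-X_{21}$. We claim that $\psi(1)\ne0$ for some choice.

Let $J$ be the adjacency matrix of a path with $\ell$ vertices. Take

$$
Q=\operatorname{diag}(\beta_1,\dots,\beta_\ell)-\zeta uJ,\qquad W=u\,(e_1,\ e_\ell),
$$

with $\beta_j>0$ and $\zeta$ small. Expand $\mathcal R_1$ in powers of $\zeta$, using

$$
(\partial_\theta+\beta)^{-1}g(\theta)=\int_0^\infty e^{-\beta t}g(\theta-t)\,dt .
$$

Only the direct walk joins the two ends of the path in $\ell-1$ steps. The coefficient of $\zeta^{\ell-1}$ in $\psi(1)$ is therefore

$$
\int_{(0,\infty)^\ell}e^{-\beta\cdot t}\,[\mathcal C(\sigma)-\mathcal C(-\sigma)]\,dt,
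$$

where

$$
\sigma_j=t_1+\dots+t_j,\qquad \mathcal C(\sigma)=\Big\langle f(\theta)\prod_{j=1}^\ell f(\theta+\sigma_j)\Big\rangle .
$$

Suppose that all these coefficients vanish. The function $\mathcal C$ is continuous and periodic in each variable. Uniqueness of Laplace transforms then makes it even, for every $\ell$. Its Fourier coefficients are thus real, which means that

$$
\hat f(n_0)\cdots\hat f(n_\ell)\in\mathbb R\quad\text{whenever }n_0+\dots+n_\ell=0 .
$$

We now use the argument by which correlations determine a function up to translation [16]. On the symmetric set where $\hat f\ne0$, define the unimodular numbers $\chi(n)=\hat f(-n)/\hat f(n)$. They satisfy $\prod_j\chi(n_j)=1$ whenever $\sum_jn_j=0$. Hence $\chi$ extends to a character of the subgroup of $\mathbb Z$ generated by this set.

It follows that $\chi(n)=e^{2in\theta_0}$ for some $\theta_0$. Then $f(-\theta)=f(\theta+2\theta_0)$ almost everywhere, contradicting irreversibility.

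*c. The asymmetry can be tuned to one frequency.* The functions $\psi$ form a real vector space, since congruence by $\operatorname{diag}(1,t)$ multiplies $\psi$ by $t$. This space is invariant under dilations, and each of its members is bounded.

Each member also tends to zero as $\omega\to\infty$. Indeed, $y=\mathcal R_\omega W$ satisfies $\|y'\|_{L^2}=O(1/\omega)$ and $\langle Qy\rangle=\langle W\rangle$. Hence $X(\omega)$ tends to the symmetric matrix $L-\langle W\rangle^{\mathsf T}\langle Q\rangle^{-1}\langle W\rangle$.

Suppose that no $\psi$ has $\psi(\omega_1)=0\ne\psi(\omega_2)$. Then $\psi(\omega_2)=b\,\psi(\omega_1)$ for a constant $b$ and all $\psi$. By dilation, $\psi(\lambda\omega)=b\,\psi(\omega)$ for all $\omega$, where $\lambda=\omega_2/\omega_1$.

For the function from step *b*, this forces $b\ne0$ and $\psi(\lambda^j)=b^j\psi(1)$ for all $j\in\mathbb Z$. Boundedness gives $|b|=1$, which contradicts decay at infinity.

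There is therefore a $2\times2$ effective matrix $Y$ that is symmetric at $\omega_1$ but not at $\omega_2$. For large $t$, add $tI$ minus the symmetric part of $Y(\omega_2)$, and divide by $t$. After exchanging the coordinates if necessary, we have, for some $\nu>0$,

$$
Y(\omega_1)=Y(\omega_1)^{\mathsf T}\le2I,\qquad Y(\omega_2)=\begin{pmatrix}1&\nu\\-\nu&1\end{pmatrix}.
$$

Convex combinations with $I$ replace $\nu$ by any number in $[0,\nu]$.

*d. Amplification.* Let $Z$ be a real matrix of even size, with positive definite symmetric part $Z_s$, such that

$$
|\operatorname{Im}\xi^*Z\xi|\le\nu\operatorname{Re}\xi^*Z\xi\quad\text{for all complex }\xi. \tag{11}
$$

Then $Z_s^{-1/2}ZZ_s^{-1/2}$ is the identity plus an antisymmetric matrix of norm at most $\nu$. It is orthogonally equivalent to a direct sum of the blocks from step *c*. Congruence by $Z_s^{1/2}$ therefore gives an effective matrix with

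$$
X(\omega_2)=Z,\qquad X(\omega_1)=X(\omega_1)^{\mathsf T}\le2Z_s .
$$

Choose $Z=(I-\mathsf N)^\alpha$, where $\mathsf N$ is the nilpotent lower shift of even size $m$. Take $0<\alpha<1$ with $\tan(\pi\alpha/2)\le\nu$. All eigenvalues of $Z$ equal one, and

$$
\xi^*Z\xi=\Big\langle(1-e^{i\theta})^\alpha\,\Big|\sum_j\xi_je^{ij\theta}\Big|^2\Big\rangle .
$$

The argument of $(1-e^{i\theta})^\alpha$ is at most $\pi\alpha/2$ in absolute value. This proves (11) and $Z_s>0$.

For $\xi=m^{-1/2}(1,\dots,1)$, the weight in the average is the Fejér kernel. It concentrates at $\theta=0$, where $(1-e^{i\theta})^\alpha$ vanishes. Thus $\mu_m=\lambda_{\min}(Z_s)\to0$ as $m\to\infty$. For fixed $m$, Eq. (10) gives

$$
\delta_{M_\eta}(\omega_2)=\eta^2(1+o(1)),\qquad \delta_{M_\eta}(\omega_1)\le\eta^2(2\mu_m+o(1)).
$$

The Kronecker sum $M\otimes I+I\otimes\tilde M$ of dissipative families is dissipative. Its propagator is a tensor product, so decay rates add. Take the Kronecker sum of $\lceil K/\eta^2\rceil$ copies of $M_\eta$. Choosing first $K$ large, then $m$ large, then $\eta$ small, makes the decay arbitrarily fast at $\omega_2$ and arbitrarily slow at $\omega_1$.

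*e. Several frequencies.* Given $n$ frequencies and positive numbers $D_j$, fix $k$. For each $j\ne k$, choose a family with decay rate below $D_k/n$ at $\omega_k$ and above $D_j$ at $\omega_j$. Let $M_k$ be their Kronecker sum, with $M_1=0$ if $n=1$. These families satisfy the hypothesis of Lemma 2(b).

**Theorem 3.** *Let $f$ be any irreversible waveform. Prescribe distinct frequencies $\omega_1,\dots,\omega_n>0$, a value $\Lambda_{\rm ad}$, and any numbers $\Lambda_j<\Lambda_{\rm ad}$. Then some reciprocal community has this adiabatic value and satisfies $\Lambda(\omega_j)=\Lambda_j$ for all $j$.*

*In particular, the law (7) holds for all reciprocal communities if and only if the waveform is reversible.*

## V. Discussion

For cooperative symmetric systems, the deficit itself increases with frequency [5,6]. With couplings of both signs and a reversible waveform, what survives is the increase of $(2\omega/\pi)\tanh(\pi D/2\omega)$. The two quantities nearly agree when $D\ll\omega$. A loss of stability under faster forcing can therefore be substantial only when the deficit is at least comparable to the frequency.

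Reversibility enters through Eq. (5), which turns a spectral radius into a norm. A norm is attained by a single matrix element, and that element is a bounded analytic function of the period. Under an irreversible cycle, symmetric interactions generate asymmetric effective ones, and a large network can amplify any such asymmetry. The cosine is thus not representative of general seasonal forcing. An arbitrarily weak out-of-phase second harmonic removes the constraints, although the communities that show this depend on its strength.

The results have several limits:

- They require exact symmetry, so they do not contradict the simulations of random ensembles in Ref. [4].
- The communities in Theorems 2 and 3 are designed. They may be very large and have widely separated rates.
- Those theorems prescribe the response at finite positive frequencies, and do not prescribe the unforced exponent.
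- Theorem 2 does not extend to every reversible waveform, since a square wave always gives a monotone response [9].

## VI. Conclusion

We have determined, up to closure, the frequency responses of reciprocal communities under cosine forcing on any compact set of positive frequencies. They are the upper envelopes of moduli of real Schur functions, in the variables of Eq. (2). The description gives an optimal bound on destabilization by faster forcing and, given a spectral gap, an explicit error bound for the adiabatic approximation. The resulting monotonicity law holds for exactly the time-reversible waveforms.

## Appendix: The Special Case $S=3$

Let $f=\cos$. For two species, we can diagonalize $H$ and then make the off-diagonal entry of $B$ nonnegative by a change of sign. Hence $\Lambda$ is nonincreasing in $\omega$ [5,6]. We show that three species can already violate monotonicity, in both frequency and amplitude.

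For large $N$, take

$$
B=\begin{pmatrix}0&N^{-3}&-N^{-7}\\N^{-3}&0&N^{-3}\\-N^{-7}&N^{-3}&0\end{pmatrix},\qquad H=\operatorname{diag}(1,0,-1),\qquad\varepsilon=\pi N^2\alpha,
$$

with $\alpha,\omega\in[0.9,1.1]$. Set $d=0$ for now, and write $a=\varepsilon/\omega$ and $F(t)=a\sin\omega t$.

Expand the half-period propagator $V$ in powers of $B$. The total variation of $F$ on $[0,z]$ is $2a$, so the term of order $k$ has norm at most $e^{2a}(z\|B\|)^k/k!$. Therefore

$$
V_{31}=-N^{-7}\int_0^ze^{2F}dt+\frac{N^{-6}}2\Big(\int_0^ze^{F}dt\Big)^2+O(N^{-9}e^{2a}).
$$

Laplace's method gives $\int_0^ze^{kF}dt\sim e^{ka}N^{-1}\sqrt{2/(k\alpha\omega)}$, so

$$
V_{31}=N^{-8}e^{2a}\Big[\frac1{\alpha\omega}-\frac1{\sqrt{\alpha\omega}}+o(1)\Big].
$$

Fix one of $\alpha,\omega$ at $1$, and let the other run over $[0.9,1.1]$. At both endpoints, Eq. (5) gives $\Lambda\ge2\alpha N^2-O(\ln N)$. The entry $V_{31}$ has opposite signs at the endpoints, so it vanishes somewhere between them.

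To estimate $\Lambda$ at that zero, split $V=V_2V_1$ at $t=z/2$. The same expansion gives

$$
V_1=e^a\,(e_1e_1^{\mathsf T}+o(1)),\qquad V_2=e^a\,(e_3e_3^{\mathsf T}+o(1)).
$$

Apply the norm bound to the induced flow on the second exterior power. It shows that the product of the two largest singular values of each factor is at most $\exp\int(\lambda_1+\lambda_2)\,dt=O(e^a)$, where $\lambda_1,\lambda_2$ are the two largest eigenvalues of $A$. So each factor is within $O(1)$ of a matrix of rank one. It follows that

$$
V=\beta\,\tilde q\,q^{\mathsf T}+O(e^a)
$$

for a scalar $\beta$ and unit vectors $q\to e_1$ and $\tilde q\to e_3$. Where $V_{31}=0$, this forces $\beta=O(e^a)$, and hence $\Lambda\le\alpha N^2+O(1)$.

Now take $d=\tfrac32N^2$. For all large $N$, the community is unstable at both ends of each of the two segments, and stable at an interior point. At that point the direct competitive link cancels the indirect mutualistic path.
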